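# A short proof of weak convergence of an iterative algorithm for monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho, Li and Kang studied an iteration that averages finitely many forward-backward steps with a Mann step for an asymptotically strictly pseudocontractive mapping. We give a short, self-contained proof of their weak convergence theorem. It assumes that a common solution exists, that the asymptotic constants satisfy $\sum(k_n-1)<\infty$, that the step sizes and Mann parameters obey the original bounds, and that all averaging weights are bounded away from zero. The last bound is used in the original proof, but the printed statement omits it for one weight. An example shows that the statement is false without it.

**MSC:** 47H05; 47H09

**Keywords:** forward-backward splitting; inverse-strongly monotone mapping; maximal monotone operator; asymptotically strictly pseudocontractive mapping; weak convergence

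## 1 Introduction

In feasibility problems, signal recovery and constrained optimization, the unknown often has to satisfy several conditions at once. Some are fixed point equations, and others ask for a zero of the sum of two monotone operators. A parallel splitting method takes one step for each condition and averages the results. Its analysis has two tasks: to show that the steps become small, and to show that weak cluster points are solutions. These tasks are usually carried out with different tools.

This paper reproves the weak convergence theorem of Cho, Li and Kang [1, Theorem 3.1] using the same tools for both tasks. Each kind of step satisfies one elementary inequality, which compares its residuals at two points. Taking the second point to be a solution gives a descent estimate. Taking it to be a weak cluster point shows that this point is a solution. Apart from the existence of resolvents, which is needed to define the iteration, only basic Hilbert space facts are used.

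One correction is necessary. Restriction (a) of [1, Theorem 3.1] bounds the weights $\alpha_{n,m}$ from below only for $m\ge2$. The bound for $m=1$ is used to derive [1, (3.6)], and it appears in [1, Corollary 3.2], the case $N=2$ of that theorem. We include it, and Example 3.2 shows that the theorem fails otherwise. No other hypothesis is added.

Section 2 contains the definitions, the earlier work and the two inequalities. Section 3 contains the theorem, the example and some special cases.

## 2 Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\rightharpoonup$ denotes weak convergence. We write $F(S)$ for the set of fixed points of a mapping $S:C\to C$.

The mapping $S$ is *asymptotically strictly pseudocontractive*, with constant $\kappa\in[0,1)$ and sequence $\{k_n\}\subset[1,\infty)$, if $k_n\to1$ and

$$\|S^nx-S^nz\|^2\le k_n\|x-z\|^2+\kappa\|(x-S^nx)-(z-S^nz)\|^2,\quad \forall x,z\in C,\ n\ge1. \tag{2.1}$$

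For $\alpha>0$, a mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone* if

$$\langle x-z,Ax-Az\rangle\ge\alpha\|Ax-Az\|^2,\quad\forall x,z\in C.$$

An operator $B:H\to2^H$ is *monotone* if $\langle u-v,u'-v'\rangle\ge0$ whenever $u'\in Bu$ and $v'\in Bv$. It is *maximal monotone* if it also has no proper monotone extension. In that case, by Minty's theorem [2], the *resolvent* $J_r=(I+rB)^{-1}$ is a single-valued mapping of $H$ into the domain $D(B)$ for every $r>0$. We put $(A+B)^{-1}(0)=\{x\in C:-Ax\in Bx\}$.

In [3], Takahashi and Toyoda combined a nonexpansive mapping $S$ with the metric projection $P_C$ in the iteration

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)SP_C(x_n-\lambda_nAx_n).$$

Under suitable restrictions, it converges weakly to a fixed point of $S$ that solves the variational inequality for $A$. In [4], Manaka and Takahashi studied a version with a resolvent in place of $P_C$.

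In [5], Kim and Xu studied the modified Mann iteration

$$x_{n+1}=\beta_nx_n+(1-\beta_n)S^nx_n$$

for mappings satisfying (2.1). Such mappings are uniformly Lipschitz continuous, and $I-S$ is demiclosed at zero; see also [6].

In [1], Cho, Li and Kang averaged these two kinds of step, obtaining (3.1) below. Their proof estimates $\|x_{n+1}-p\|^2$ four times for a solution $p$, and passes through the auxiliary limit $A_mx_n\to A_mp$. It relies on five lemmas stated without proof, including the demiclosedness principle, and on Opial's property.

We know of no other published proof of that theorem, although general results can be combined to shorten the original one. The descent estimates can be organized through the calculus of averaged operators [7]. Cluster points of forward-backward steps with varying step sizes can be identified through the maximal monotonicity of $A+B$, as in [8, Proposition 6], where $A$ is defined on all of $H$. They can also be identified through a parametric demiclosedness principle and the continuity of $r\mapsto J_rx$ [9, Section 2]. Either route still needs the demiclosedness principle for $S$.

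The following two lemmas take the place of those results. In the first, the two step sizes are allowed to differ.

**Lemma 2.1** *Let $A:C\to H$ be $\alpha$-inverse-strongly monotone, let $B$ be maximal monotone, and put $R_rx=x-J_r(x-rAx)$ for $x\in C$ and $r>0$. Then $R_rx=0$ if and only if $x\in(A+B)^{-1}(0)$. Moreover, for $x,z\in C$ and $r,s>0$, the residuals $e=R_rx$ and $f=R_sz$ satisfy*

$$\Big\langle x-z,\frac er-\frac fs\Big\rangle\ge\Big\langle e-f,\frac er-\frac fs\Big\rangle-\frac{\|e-f\|^2}{4\alpha}. \tag{2.2}$$

*Proof* By the definition of $J_r$, the equation $e=R_rx$ is equivalent to $e/r-Ax\in B(x-e)$. This gives the first assertion. Likewise, $f/s-Az\in B(z-f)$. With $g=Ax-Az$, the monotonicity of $B$ and the assumption on $A$ give

$$\begin{aligned}\Big\langle(x-z)-(e-f),\frac er-\frac fs\Big\rangle&\ge\langle(x-z)-(e-f),g\rangle\\&\ge\alpha\|g\|^2-\|e-f\|\,\|g\|\ge-\frac{\|e-f\|^2}{4\alpha}.\qquad\square\end{aligned}$$

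**Lemma 2.2** *Let $S$ be asymptotically strictly pseudocontractive with constant $\kappa\in[0,1)$ and sequence $\{k_n\}$. For $x,z\in C$ and $j\ge1$, the residuals $e=x-S^jx$ and $f=z-S^jz$ satisfy*

$$2\langle x-z,e-f\rangle\ge(1-\kappa)\|e-f\|^2-(k_j-1)\|x-z\|^2. \tag{2.3}$$

*Moreover, the powers $S^j$ have a common Lipschitz constant.*

*Proof* Substituting $S^jx-S^jz=(x-z)-(e-f)$ in (2.1) and expanding gives (2.3). Taking square roots in (2.1) gives

$$\|S^jx-S^jz\|\le\sqrt{k_j}\,\|x-z\|+\sqrt\kappa\,\big(\|x-z\|+\|S^jx-S^jz\|\big).$$

Hence $(\sup_j\sqrt{k_j}+\sqrt\kappa)/(1-\sqrt\kappa)$ is a common Lipschitz constant. $\square$

The case $f=0$ of (2.2), with the same computation, appears in Giselsson [8, Theorem 1(iii)]. Forward-backward steps with different step sizes are compared in [10] in order to approximate evolution equations. Lemma 2.2 is known: for the inner product form with $k_j=1$ see [11], and for the Lipschitz property see [5].

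## 3 Main results

**Theorem 3.1** *Let $N\ge2$, and let $S:C\to C$ be asymptotically strictly pseudocontractive with constant $\kappa$ and sequence $\{k_n\}$. For $2\le m\le N$, let $A_m:C\to H$ be $\alpha_m$-inverse-strongly monotone and let $B_m$ be maximal monotone with $D(B_m)\subset C$. Suppose that*

$$\mathcal F=F(S)\cap\bigcap_{m=2}^N(A_m+B_m)^{-1}(0)\ne\emptyset.$$

*Starting from $x_1\in C$, define*

$$\begin{cases}y_n=\beta_nx_n+(1-\beta_n)S^nx_n,\\ x_{n+1}=\alpha_{n,1}y_n+\sum_{m=2}^N\alpha_{n,m}J_{r_{n,m}}(x_n-r_{n,m}A_mx_n),\quad n\ge1,\end{cases} \tag{3.1}$$

*where $J_{r_{n,m}}=(I+r_{n,m}B_m)^{-1}$. Suppose that, for some constants $a,b,c,d$ and all $n$,*

(a) *$\sum_{m=1}^N\alpha_{n,m}=1$ and $\alpha_{n,m}\ge a>0$ for $1\le m\le N$;*

(b) *$0\le\kappa\le\beta_n\le b<1$;*

(c) *$0<c\le r_{n,m}\le d<2\alpha_m$ for $2\le m\le N$;*

(d) *$\sum_{n=1}^\infty(k_n-1)<\infty$.*

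*Then $\{x_n\}$ converges weakly to a point of $\mathcal F$.*

*Proof* Put $u_{n,1}=y_n$, and $u_{n,m}=J_{r_{n,m}}(x_n-r_{n,m}A_mx_n)$ for $m\ge2$. These points lie in $C$, and so does their average $x_{n+1}=\sum_{m=1}^N\alpha_{n,m}u_{n,m}$. Let $\delta=\min_{m\ge2}\big(1-d/(2\alpha_m)\big)>0$.

*Step 1. Comparison with a solution.* Take $x=x_n$ and $z=p\in\mathcal F$ in both lemmas, so that $f=0$. Multiply (2.2), with $r=r_{n,m}$, by $2r_{n,m}$. Multiply (2.3), with $j=n$, by $1-\beta_n$, and use $x_n-y_n=(1-\beta_n)(x_n-S^nx_n)$ and $1-\beta_n\le1-\kappa\le1$. The results are

$$\begin{aligned}2\langle x_n-p,x_n-u_{n,m}\rangle&\ge(1+\delta)\|x_n-u_{n,m}\|^2\qquad(m\ge2),\\ 2\langle x_n-p,x_n-y_n\rangle&\ge\|x_n-y_n\|^2-(k_n-1)\|x_n-p\|^2.\end{aligned}$$

Equivalently,

$$\|u_{n,m}-p\|^2\le\|x_n-p\|^2-\delta\|u_{n,m}-x_n\|^2\quad(m\ge2),\qquad\|u_{n,1}-p\|^2\le k_n\|x_n-p\|^2.$$

Average these $N$ inequalities with the weights $\alpha_{n,m}$. On the left, expand $u_{n,m}-p=(u_{n,m}-x_{n+1})+(x_{n+1}-p)$. The cross terms sum to zero, so

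$$\|x_{n+1}-p\|^2+E_n\le k_n\|x_n-p\|^2, \tag{3.2}$$

where

$$E_n=\sum_{m=1}^N\alpha_{n,m}\|u_{n,m}-x_{n+1}\|^2+\delta\sum_{m=2}^N\alpha_{n,m}\|u_{n,m}-x_n\|^2.$$

By (d), the products $K_n=\prod_{i\ge n}k_i\ge1$ are finite and tend to $1$. From (3.2),

$$K_{n+1}\|x_{n+1}-p\|^2+E_n\le K_n\|x_n-p\|^2.$$

Thus $K_n\|x_n-p\|^2$ is nonincreasing. Consequently $\lim_n\|x_n-p\|$ exists for every $p\in\mathcal F$, the sequence $\{x_n\}$ is bounded, and $E_n\to0$.

Write $v_n\sim w_n$ for the equivalence relation $\|v_n-w_n\|\to0$. By (a) and $E_n\to0$,

$$x_n\sim u_{n,m}\sim x_{n+1}\sim y_n\qquad(m\ge2). \tag{3.3}$$

Since $\beta_n\le b<1$, it follows that $x_n\sim S^nx_n$. For each fixed $j\ge1$ we also have $x_n\sim x_{n+j}$. The powers of $S$ have a common Lipschitz constant, so

$$S^jx_n\sim S^j(S^nx_n)=S^{n+j}x_n\sim S^{n+j}x_{n+j}\sim x_{n+j}\sim x_n. \tag{3.4}$$

*Step 2. Comparison with a weak cluster point.* Let $x_{n_i}\rightharpoonup\omega$. Then $\omega\in C$, since $C$ is closed and convex. Fix $m\ge2$ and $j\ge1$. Take $x=x_{n_i}$ and $z=\omega$ in both lemmas, with $r=r_{n_i,m}$ and $s=\alpha_m$ in Lemma 2.1.

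In each case $f$ does not depend on $i$, while $e\to0$ by (3.3) or (3.4). In Lemma 2.1 we also have $e/r\to0$, because $r\ge c$. The left sides of (2.2) and (2.3) therefore pair a weakly null sequence with a strongly convergent one, and so they tend to $0$. Letting $i\to\infty$ gives, respectively,

$$\frac{3}{4\alpha_m}\big\|\omega-(I+\alpha_mB_m)^{-1}(\omega-\alpha_mA_m\omega)\big\|^2\le0$$

and

$$(1-\kappa)\|\omega-S^j\omega\|^2\le(k_j-1)\sup_n\|x_n-\omega\|^2.$$

The first inequality and Lemma 2.1 give $\omega\in(A_m+B_m)^{-1}(0)$. The second gives $S^j\omega\to\omega$ as $j\to\infty$, so $S\omega=\lim_jS^{j+1}\omega=\omega$ by continuity. Hence $\omega\in\mathcal F$.

*Step 3. Uniqueness of the cluster point.* Let $\omega$ and $\omega'$ be weak limits of two subsequences. Both lie in $\mathcal F$, so by Step 1 the sequence

$$2\langle x_n,\omega-\omega'\rangle=\|x_n-\omega'\|^2-\|x_n-\omega\|^2+\|\omega\|^2-\|\omega'\|^2$$

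converges. Evaluating its limit along the two subsequences gives $\langle\omega,\omega-\omega'\rangle=\langle\omega',\omega-\omega'\rangle$, that is, $\omega=\omega'$. The bounded sequence $\{x_n\}$ thus has exactly one weak sequential cluster point. It converges weakly to that point, which lies in $\mathcal F$. $\square$

**Remark** Several devices in the proof are classical. The products $K_n$ give the usual proof of sequence lemmas such as [1, Lemma 2.3]. The chain (3.4) is the index shift used for $j=1$ in [1] and earlier by Schu [12]. Showing $S^j\omega\to\omega$ and then using continuity is the usual plan for proving demiclosedness [5, 6]. Testing $\omega$ against its own image under a resolvent step is in the spirit of Minty [2], and Step 3 is Opial's argument [13].

The simplification comes from using (2.2) and (2.3) twice each, and from obtaining all of (3.3) from the single estimate (3.2). The proof does not need the nonexpansiveness or averagedness of $J_r$, of $I-rA_m$ or of their composition. It also dispenses with the limit of $\{A_mx_n\}$, with closedness of the graphs of $B_m$ and $A_m+B_m$, and with continuity in the step size.

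The next example shows that the bound for $m=1$ in (a) cannot be omitted, or even replaced by $\sum_n\alpha_{n,1}=\infty$.

**Example 3.2** Let $H=C=\mathbb R$, $N=2$, $Sx=-x$ and $A_2=B_2=0$, so that $\mathcal F=\{0\}$. Take $k_n=1$, $\kappa=\beta_n=1/2$ and $\alpha_2=r_{n,2}=1$. Put $\alpha_{n,1}=2^{-n}$ for odd $n$ and $\alpha_{n,1}=1/2$ for even $n$, and let $\alpha_{n,2}=1-\alpha_{n,1}\ge1/2$. Every hypothesis printed in [1, Theorem 3.1] holds. However, $x_{n+1}=(1-2^{-n})x_n$ for odd $n$, and $x_{n+1}=x_n$ for even $n$. If $x_1=1$, then

$$x_n\ge1-\sum_{i\text{ odd}}2^{-i}=\frac13,\quad\forall n\ge1.$$

So $\{x_n\}$ does not converge to a point of $\mathcal F$.

For asymptotically nonexpansive mappings, the Mann step can be dropped.

**Corollary 3.3** *Let $S:C\to C$ satisfy $\|S^nx-S^nz\|\le l_n\|x-z\|$ for all $x,z\in C$ and $n\ge1$, where $l_n\ge1$ and $\sum_n(l_n-1)<\infty$. Let $A_m$, $B_m$ and $\mathcal F\ne\emptyset$ be as in Theorem 3.1, and assume* (a) *and* (c). *Then the sequence*

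$$x_1\in C,\qquad x_{n+1}=\alpha_{n,1}S^nx_n+\sum_{m=2}^N\alpha_{n,m}J_{r_{n,m}}(x_n-r_{n,m}A_mx_n)$$

*converges weakly to a point of $\mathcal F$.*

*Proof* Apply Theorem 3.1 with $\kappa=\beta_n=0$ and $k_n=l_n^2$. $\square$

When $S$ is the identity, the first weight needs no positive lower bound. Thus [1, Corollary 3.4] holds as printed.

**Corollary 3.4** *Let $A_m$ and $B_m$ be as in Theorem 3.1, with $Z=\bigcap_{m=2}^N(A_m+B_m)^{-1}(0)\ne\emptyset$. Assume* (c), *and suppose that $\sum_{m=1}^N\alpha_{n,m}=1$, $\alpha_{n,1}\ge0$ and $\alpha_{n,m}\ge a>0$ for $m\ge2$. Then the sequence*

$$x_1\in C,\qquad x_{n+1}=\alpha_{n,1}x_n+\sum_{m=2}^N\alpha_{n,m}J_{r_{n,m}}(x_n-r_{n,m}A_mx_n)$$

*converges weakly to a point of $Z$.*

*Proof* Take $S=I$, $\kappa=\beta_n=0$ and $k_n=1$ in the proof of Theorem 3.1. The bound $\alpha_{n,1}\ge a$ was used only for the last relation in (3.3). That relation now follows from the first two, since $y_n=x_n$. $\square$

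Finally, the theorem applies to variational inequalities. Write $\mathrm{VI}(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0,\ \forall y\in C\}$.

**Corollary 3.5** *Let $S$ and $A_m$ be as in Theorem 3.1, assume* (a)–(d), *and suppose that $F(S)\cap\bigcap_{m=2}^N\mathrm{VI}(C,A_m)$ is nonempty. Then the sequence (3.1), with $P_C$ in place of each $J_{r_{n,m}}$, converges weakly to a point of this set.*

*Proof* Let each $B_m$ be the normal cone operator of $C$. It is maximal monotone with domain $C$, its resolvents all equal $P_C$, and $(A_m+B_m)^{-1}(0)=\mathrm{VI}(C,A_m)$. Now apply Theorem 3.1. $\square$
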